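\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{A Complete Graphical Criterion for Generic Identification of Global
Treatment Effects in Linear Network Models with Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

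\begin{abstract}
We characterize when a global treatment effect is generically identified in a
linear causal model on a known undirected network. Every variable may spill over
onto other units and may be contagious, and hidden confounders may act within and
between units. The model is described by a graph on the variables, acyclic apart
from contagion, whose edges record how far each effect and each confounder
reaches. We give a bipartite matching criterion on this graph that can be checked
in time polynomial in the number of variables and the ranges. If it holds, the
effect is identified on every network of large enough diameter, for almost all
coefficients and error covariance matrices. If it fails, then for almost all
coefficients the effect is identified on no network and for no error
distribution. When the criterion holds, the effect can also be estimated at the
parametric rate from a single network of bounded degree with recurring local
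structure, provided that the errors are locally dependent and their covariances
are generic functions of distance and an observed class variable.
\end{abstract}

\section{Introduction}

When units interact in a network, treating one of them can change the outcomes of
others. The quantity of practical interest is then often a global treatment
effect, the change in the average outcome caused by changing the policy for the
whole population. Spohn, Henckel and Maathuis \cite{SHM} showed how to reason about
such effects on a \emph{generic graph}, which has one node per variable rather
than one per variable and unit. In their model treatments spill over onto outcomes,
units are otherwise independent, and a valid adjustment set is observed. They ask
when graphical tools for i.i.d.\ data carry over to networks, and they suggest
the front-door criterion and instrumental variables as next steps. Behind this lies
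a broader question: for which generic graphs can the global effect be recovered by
any method at all?

There are three obstacles to an answer. First, confounders are often hidden, and
connected units tend to share them \cite{ST}. Second, any variable can spill over,
and it can also act on its own value in other units, as in the reflection problem
\cite{Manski}. This creates new biases, but it also creates new instruments. Third,
the question is hard even without interference. To our knowledge, no necessary and
sufficient graphical condition is known for generic identification from the
covariance matrix of an i.i.d.\ linear model. There are sufficient conditions such
as the half-trek criterion \cite{FDD}, and complete ones for special classes such
as trees \cite{trees}.

In this paper we answer the question for linear network models that are acyclic
apart from contagion and whose errors are restricted only by zero covariances. We
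label each edge of the generic graph with a range. Theorem~\ref{thm:id} shows that,
on networks of large enough diameter, the global effect is generically identified
if and only if a matching condition holds in this labelled graph. The proof has two
parts. A network supplies many more covariance restrictions than there are
coefficients, and we show that their common solutions generically form an explicit
affine space. This is how the third obstacle disappears. The affine space is defined
by a matrix in which each coefficient appears many times, so the usual link between
rank and matchings does not apply. We prove that it nevertheless holds for these
matrices. Theorem~\ref{thm:est} then gives an $N^{-1/2}$-consistent estimator from
one network under regularity conditions.

Methodologically, the closest work is that of Tramontano, Drton and Etesami
\cite{TDE}, who give a complete flow criterion for i.i.d.\ linear models with
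non-Gaussian errors. When all ranges are zero, our admissible transformations
reduce to a nesting condition on sibling sets that appears there and in \cite{DKZ}.
Describing equivalent models by transformations of the equations goes back to
\cite{KRL}, and identification through varying covariances to
\cite{Rigobon,Graham}. For networks, \cite{BDF} and \cite{CLZ} give identification
conditions for linear-in-means models with exogenous covariates, and \cite{NX}
develops network-adaptive instruments. For time series, sufficient
instrumental-variable conditions are given in \cite{Thams,Reiter}. The
nonparametric results of \cite{SS,EB,RR} concern a different model, in which an
instrument does not identify an effect. We know of no earlier necessary and
sufficient graphical condition that covers spillovers, contagion and confounding of
arbitrary ranges.

Section~\ref{sec:prelim} sets up the model and the target effects.
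Section~\ref{sec:id} presents the criterion, and Section~\ref{sec:est} the
estimator. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We observe a set $\mathbf V$ of $p$ variables on each of $N$ units. It contains a
treatment $W$ and an outcome $Y$. The vector $X_v\in\R^N$ holds the values of
$v\in\mathbf V$, and $X$ stacks these vectors. The units are the nodes of a known
undirected network $I^N$ without isolated nodes, with graph distance $\dist$. We are
given a nonnegative matrix $A$ with row sums one, such that $A_{ij}>0$ exactly when
$i$ and $j$ are neighbors. The interference features are the vectors $A^kX_v$. For
the row-normalized adjacency matrix and a binary treatment, $AX_W$ is the fraction
of treated neighbors. Appendix~\ref{app:prelim} collects the graphical terminology.

\begin{example}\label{ex:mask}
Let the units be regions, $C$ the current incidence of a disease, $W$ the strictness
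of a mask policy and $Y$ the later growth in cases. Policy responds to incidence at
home and nearby. Growth depends on local incidence, on policy at home and next door,
and on growth next door. Unrecorded attitudes influence all three variables and are
similar in nearby regions. No valid adjustment set is observed.
\end{example}

\subsection{Explicit Models with Hidden Confounding and Interference}

\begin{definition}[Generic graph with ranges]
A generic graph $\cG$ consists of a DAG on $\mathbf V$ and the following labels.
\begin{enumerate}
\item[i)] Each edge $u\to v$ has a range $r_{vu}\in\{0,1,\dots\}$. For $u\ne v$
without such an edge, $r_{vu}=-\infty$.
\item[ii)] Each node has a contagion range $r_{vv}\in\{0,1,\dots\}$. We call $v$
contagious if $r_{vv}>0$.
\item[iii)] Each pair has a confounding range
$s_{uv}=s_{vu}\in\{-\infty,0,1,\dots,\infty\}$, with $s_{vv}\ge0$.
\end{enumerate}
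\end{definition}

The value $s_{uv}=-\infty$ means no confounding, $0$ means confounding within units
only, and $\infty$ means no restriction. We write $r$ for the largest $r_{vu}$, and
$s$ for the largest finite $s_{uv}$, with $s=0$ if there is none.

\begin{ass}\label{ass:model}
For every $v\in\mathbf V$,
\begin{equation}\label{eq:sem}
X_v\leftarrow\sum_{k=1}^{r_{vv}}\beta_{vvk}A^kX_v
+\sum_{u\to v}\sum_{k=0}^{r_{vu}}\beta_{vuk}A^kX_u+\epsilon_v .
\end{equation}
The mean of $\epsilon_{v,i}$ does not depend on $i$. The errors have a positive
definite covariance matrix $\Omega$, and
\begin{equation}\label{eq:zero}
\Cov(\epsilon_{v,i},\epsilon_{u,j})=0\quad\text{whenever }\dist(i,j)>s_{vu}.
\end{equation}
The coefficient vector $\beta\in\R^q$ lies in the open set $\cB$ on which no
polynomial $1-\sum_k\beta_{vvk}\lambda^k$ has a complex root with $|\lambda|\le1$.
\end{ass}

The coefficients are common to all units. The errors need not be Gaussian or
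identically distributed. In particular, a binary treatment with an unspecified
mechanism can be entered as a node without parents that is confounded with the
appropriate variables.

We write \eqref{eq:sem} as $P_\beta(A)X=\epsilon$. Here $P=P_\beta(\lambda)$ is a
$p\times p$ matrix of polynomials, lower triangular in a topological order, with
$\deg P_{vu}\le r_{vu}$ and $P_{vv}(0)=1$. Its rows are denoted by $P_v$. We put
$T=P^{-1}$ and $D=\det P=\prod_vP_{vv}$.

\subsection{Target Treatment Effects}

As in \cite{SHM}, we compare two policies that treat units independently with
probabilities $\pi\ne\eta$:
\[
\tau=\frac1N\sum_{i=1}^N\Big(
\mathbb E\big[X_{Y,i}\mid \mathrm{do}(X_W\overset{\text{i.i.d.}}{\sim}\mathrm{Bern}(\pi))\big]
-\mathbb E\big[X_{Y,i}\mid \mathrm{do}(X_W\overset{\text{i.i.d.}}{\sim}\mathrm{Bern}(\eta))\big]\Big).
\]
Let $t\in\R^p$ solve $t_W=1$ and $P_v(1)t=0$ for all $v\ne W$. Since $A$ fixes
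constant vectors, taking expectations in \eqref{eq:sem} gives
\begin{equation}\label{eq:tau}
\tau=\tau(\beta)=(\pi-\eta)\,t_Y,\qquad t=T_{\cdot W}(1)/T_{WW}(1).
\end{equation}

A vector $\beta'\in\cB$ is \emph{compatible} with the law of $X$ if the residuals
$P_{\beta'}(A)X$ satisfy the conditions on the errors in
Assumption~\ref{ass:model}. With $g=P_{\beta'}P_\beta^{-1}$, this holds if and only
if $g(A)\Omega g(A)^T$ has the zeros in \eqref{eq:zero}. The effect is
\emph{identified} if $\tau(\beta')=\tau(\beta)$ for all compatible $\beta'$.

\section{Identification of the Target Treatment Effects}\label{sec:id}

We first determine the compatible coefficients, and then decide graphically whether
$\tau$ is constant on them.

\subsection{Compatible Models}

The degree of a rational function is taken to be $\infty$ if it is not a
polynomial, and $-\infty$ if it is zero. We use the rule $-\infty+\infty=-\infty$.

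\begin{definition}[Margins]
The margin $m_{vw}$ is the largest $k\in\{0,1,\dots,\infty\}$ such that
$k+s_{wu}\le s_{vu}$ for all $u\in\mathbf V$, and is $-\infty$ if there is no such
$k$. A matrix $g$ of rational functions is admissible if $\deg g_{vw}\le m_{vw}$ for
all $v,w$. We define the affine space
\[
\cF(\beta)=\{\beta'\in\R^q: P_{\beta'}P_\beta^{-1}\text{ is admissible}\}.
\]
\end{definition}

Thus $m_{vw}$ is the distance from which errors of $w$ can be added to the error of
$v$ without breaking \eqref{eq:zero}. To rule out all other transformations, the
true covariance has to be generic in a large enough family. Put
\[
L=10(q+1)(pr+s+1).
\]
This number depends only on $\cG$, and we have not tried to make it small.

\begin{definition}[Rich covariance families]\label{def:rich}
Suppose that the network contains a geodesic of length $L$. Call a symmetric matrix
allowed if it has the zeros in \eqref{eq:zero}. A finite-dimensional linear space
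$\cO$ of allowed matrices is rich if one of the following holds.
\begin{enumerate}
\item[(R1)] It contains every allowed matrix supported on two units of the geodesic
at distance at most $s+1$.
\item[(R2)] All confounding ranges are $\pm\infty$, and it contains every allowed
matrix whose entries depend only on the two variables and the distance, and vanish
beyond distance $2q$.
\end{enumerate}
\end{definition}

The main case is the space of all allowed matrices, which satisfies (R1). Case (R2)
covers errors with the same covariance function throughout the network. Below,
``almost every'' refers to Lebesgue measure.

\begin{prop}[Compatible coefficients]\label{prop:fiber}
Let Assumption~\ref{ass:model} hold. Every element of $\cF(\beta)\cap\cB$ is
compatible. If $\cO$ is rich, then for almost every $\beta\in\cB$ and almost every
positive definite $\Omega\in\cO$, no other vector is compatible.
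\end{prop}

\subsection{The Matching Criterion}

An alternative equation for $v$ is a combination $\sum_wM_w(\lambda)P_w(\lambda)$ of
the true equations. It must respect the margins, and it must not contain a feature
that $\cG$ excludes from the equation of $v$. The following graph has the available
multiples $\lambda^kP_w$ on one side and the excluded features $A^lX_u$ on the other.

\begin{definition}[Matching criterion]\label{def:crit}
For $v\in\mathbf V$ let
$U_v=\{w: m_{vu}=\infty\text{ for all }u\in\an(w)\}$. Put $r^v_{ww}=0$ for
$w\in U_v$, and $r^v_{wu}=r_{wu}$ in all other cases. The bipartite graph $B_v$ has
\begin{enumerate}
\item[i)] left nodes $(w,k)$ for $w\in\an(v)$ and $0\le k\le\min(m_{vw},pr)$,
\item[ii)] right nodes $(u,l)$ for $u\in\an(v)$ and $0\le l\le(p+1)r$ with
$l>r_{vu}$,
\item[iii)] an edge between $(w,k)$ and $(u,l)$ whenever $0\le l-k\le r^v_{wu}$.
\end{enumerate}
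We say that $\cG$ satisfies the matching criterion if, for every causal node
$v\in\cn(W,Y)$, every maximum matching of $B_v$ covers all left nodes of the form
$(W,k)$.
\end{definition}

The condition at $v$ says that deleting the nodes $(W,k)$ lowers the matching number
by the number of deleted nodes. It can therefore be checked by two matching
computations on $O(p^2(r+1))$ nodes, whatever the size of the network.

\begin{thm}[Identification]\label{thm:id}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}
\item[a)] Suppose that $\cG$ satisfies the matching criterion and that the network
contains a geodesic of length $L$. Let $\cO$ be the space of all allowed matrices,
or any other rich space. Then $\tau$ is identified for almost every $\beta\in\cB$
and almost every positive definite $\Omega\in\cO$.
\item[b)] Suppose that $\cG$ does not satisfy the matching criterion. Then for
almost every $\beta\in\cB$, on every network and for every error distribution, the
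compatible values of $\tau$ contain an open interval.
\end{enumerate}
\end{thm}

By part b), adjustment, front-door formulas, instruments taken from other units and
all other arguments based on \eqref{eq:sem} and \eqref{eq:zero} can succeed
generically only if the criterion holds. The alternative errors in part b) are
linear in the true ones, so assuming Gaussian errors does not help.

The passage from Proposition~\ref{prop:fiber} to matchings rests on the following
lemma. The \emph{term rank} of a matrix is the largest number of nonzero entries
with no two in the same row or column.

\begin{lemma}[Rank of block Sylvester matrices]\label{lem:syl}
Let each $f_{ij}$ be either zero or a polynomial
$\sum_{k=0}^{d_{ij}}f_{ijk}\lambda^k$, where all $f_{ijk}$ are independent
indeterminates. Given integers $b_i,a'_j\ge0$, consider the linear map that sends
polynomials $M_i$ of degree at most $b_i$ to the coefficients of $\lambda^l$,
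$l\ge a'_j$, in $\sum_iM_if_{ij}$. The rank of its matrix in the monomial bases
equals its term rank.
\end{lemma}

The lemma needs the powers to be consecutive. Take $f_1=a+b\lambda$ and
$f_2=c+d\lambda^2$, with $M_1$ in the span of $1,\lambda^2$ and $M_2$ in the span of
$1,\lambda$. The resulting $4\times4$ matrix has term rank four, but
$(M_1,M_2)=(f_2,-f_1)$ lies in its kernel.

\begin{example}
In Example~\ref{ex:mask} let $r_{YC}=r_{WW}=0$ and $r_{YW}=r_{YY}=1$, and let all
confounding ranges equal the same finite number. All margins are then zero. In $B_Y$
the node $(Y,0)$ is isolated, $(W,0)$ is joined to $(C,l)$ for $1\le l\le r_{WC}$,
and $(C,0)$ is joined to $(C,l)$ for $1\le l\le r_{CC}$. The criterion holds if and
only if
\[
r_{WC}\ge1\quad\text{and}\quad(r_{WC},r_{CC})\ne(1,1).
\]
So the response of policy to neighboring incidence can identify the effect even
though every pair of variables is confounded. If that response has range one,
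contagion of range one in $C$ destroys identification, while contagion of range two
does not.
\end{example}

\begin{example}\label{ex:iv}
Let $Z\to W\to Y$ and $Z\to V\to Y$, without contagion. Let $Z$ be unconfounded with
the other variables, and let all confounding ranges among $W,V,Y$ be infinite. There
is one instrument for two confounded exposures. An alternative equation for $Y$
needs $M_WP_{WZ}+M_VP_{VZ}=0$ with $\deg M_W\le r_{YW}$ and $\deg M_V\le r_{YV}$.
Accordingly, the criterion holds if and only if $r_{VZ}>r_{YW}$ or $r_{WZ}>r_{YV}$.
\end{example}

The exceptional covariances in part a) can include those of i.i.d.\ errors. In
Example~\ref{ex:iv}, replace the two edges out of $Z$ by confounding, and set all
ranges other than $-\infty$ to zero. Then $m_{YW}=-\infty$ and the criterion holds,
but i.i.d.\ errors give only one equation for the two coefficients of $Y$. There are
no exceptional covariances, however, if errors are uncorrelated between units, as in
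\cite{SHM}, and nothing is assumed about confounding within units.

\begin{prop}[Arbitrary confounding within units]\label{prop:within}
Suppose that no variable is contagious, that $s_{uv}=0$ for all $u,v$, and that the
network contains a geodesic of length $pr$. If the matching criterion holds, then
$\tau$ is identified for almost every $\beta$ and every positive definite allowed
$\Omega$.
\end{prop}

\section{Estimation of Target Treatment Effects}\label{sec:est}

One realization of a network does not reveal the covariance matrix of $X$. We show
that averages over similar pairs of units are enough.

\begin{ass}\label{ass:est}
\begin{enumerate}
\item[i)] The networks $I^N$ have degrees at most $\Delta$, and $A$ is the
row-normalized adjacency matrix. There is an infinite connected graph $H$ such that
each rooted ball of $H$ occurs around a fraction of the units that is bounded away
from zero for large $N$.
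\item[ii)] The units have observed classes $c_i$, which are i.i.d.\ with a fixed law
of full support on $\{1,\dots,K\}$. Either $K\ge L+2$, or all confounding ranges are
$\pm\infty$ and $K\ge1$.
\item[iii)] Given the classes, Assumption~\ref{ass:model} holds with a fixed $\beta$
and with centered errors whose fourth moments are uniformly bounded. For some fixed
$d_0\ge\max(s+1,2q)$, the errors of two sets of units at distance more than $d_0$
are independent, and
\[
\Cov(\epsilon_{v,i},\epsilon_{u,j})=\omega_{vu}(c_i,c_j,\dist(i,j)).
\]
\end{enumerate}
\end{ass}

Here $\omega$ is an unknown element of the finite-dimensional space of symmetric
arrays that vanish beyond distance $\min(s_{vu},d_0)$. By diagonal dominance, the
arrays that give valid covariances contain an open set. Condition i) holds for
growing boxes of a lattice. More generally, it holds for connected networks of
bounded degree with a local limit \cite{BS}, by taking $H$ in the support of the
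limit.

Fix a radius $R$. For $\dist(i,j)\le R$, the \emph{type} of $(i,j)$ is the
isomorphism class of the ball of radius $R$ around $i$, with its classes and with
$i$ and $j$ marked. Let $e(\beta')=P_{\beta'}(A)X$. For each type $\xi$ and each pair
$v,u$ such that the marked units are at distance more than $s_{vu}$, put
\[
\hat\psi_{\xi vu}(\beta')=\frac1N\sum_{(i,j)\text{ of type }\xi}
e_{v,i}(\beta')\,e_{u,j}(\beta').
\]
Let $\hat\beta$ minimize $\|\hat\psi\|$ over a compact set $\mathcal C\subset\cB$,
and let $\hat\tau=\tau(\hat\beta)$. The vector $\beta$ itself need not be identified.

\begin{thm}[Parametric rate]\label{thm:est}
Let Assumption~\ref{ass:est} and the matching criterion hold. For almost every
$\beta\in\mathcal C$ and almost every $\omega$ there is an $R_0$ such that, for every
fixed $R\ge R_0$,
\[
\hat\tau-\tau=O_P(N^{-1/2}).
\]
\end{thm}

The alternatives constructed for Theorem~\ref{thm:id} b) do not depend on the
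network. Hence, if the criterion fails, no estimator is consistent throughout the
model of Assumption~\ref{ass:model}, along any sequence of networks.

\section{Discussion}

For the models considered here, a graph whose size does not depend on $N$ decides
whether the global effect is generically identified. Two extensions seem natural.
With feedback between different variables, $P$ is no longer triangular, and
permutations of the equations may add compatible models. With several networks, the
polynomials have several variables, and Lemma~\ref{lem:syl} no longer applies.

The results have three limitations. First, the network is undirected, the ranges
are known and the features are linear. The model therefore does not contain the
directed networks and nonlinear features of \cite{SHM}. Second, identification is
generic, and estimation can be poor near the exceptional set, as with weak
instruments. In particular, we do not solve the i.i.d.\ Gaussian problem. Third,
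Theorem~\ref{thm:est} gives a rate only. We have not studied the choice of $R$,
confidence intervals or finite-sample performance.

\begin{thebibliography}{99}\small
\bibitem{BS} I.~Benjamini and O.~Schramm. Recurrence of distributional limits of
finite planar graphs. \emph{Electron. J. Probab.} 6, 2001.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}.
Springer, 1998.
\bibitem{BDF} Y.~Bramoull\'e, H.~Djebbari and B.~Fortin. Identification of peer
effects through social networks. \emph{J. Econometrics} 150, 2009.
\bibitem{CLZ} E.~Cohen-Cole, X.~Liu and Y.~Zenou. Multivariate choices and
identification of social interactions. \emph{J. Appl. Econometrics} 33, 2018.
\bibitem{DKZ} J.~Draisma, S.~Kuhnt and P.~Zwiernik. Groups acting on Gaussian
graphical models. \emph{Ann. Statist.} 41, 2013.
\bibitem{EB} A.~Ejaz and E.~Bareinboim. Relational structural causal models.
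arXiv:2606.14892, 2026.
\bibitem{FDD} R.~Foygel, J.~Draisma and M.~Drton. Half-trek criterion for generic
identifiability of linear structural equation models. \emph{Ann. Statist.} 40, 2012.
\bibitem{trees} Generic identification in tree-shaped structural causal models: a
complete graphical criterion. arXiv:2612.49087.
\bibitem{Graham} B.~Graham. Identifying social interactions through conditional
variance restrictions. \emph{Econometrica} 76, 2008.
\bibitem{HV} P.~Halmos and H.~Vaughan. The marriage problem. \emph{Amer. J. Math.}
72, 1950.
\bibitem{KRL} T.~Koopmans, H.~Rubin and R.~Leipnik. Measuring the equation systems of
dynamic economics. In \emph{Statistical Inference in Dynamic Economic Models}.
Wiley, 1950.
\bibitem{Lovett} S.~Lovett. MDS matrices over small fields: a proof of the GM-MDS
conjecture. \emph{FOCS}, 2018.
\bibitem{Manski} C.~Manski. Identification of endogenous social effects: the
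reflection problem. \emph{Rev. Econ. Stud.} 60, 1993.
\bibitem{NX} Y.~Niu and Z.~Xu. Network-adaptive instrumental variables.
arXiv:2611.25222, 2026.
\bibitem{RR} M.~Rabel and J.~Runge. Symmetries and causality: causal effect
identification beyond IID data. arXiv:2609.03697, 2026.
\bibitem{Reiter} N.-D.~Reiter. $P$-stationary structural equation modeling: causal
effect identification under temporally incomplete observations. arXiv:2611.02252,
2026.
\bibitem{Rigobon} R.~Rigobon. Identification through heteroskedasticity.
\emph{Rev. Econ. Stat.} 85, 2003.
\bibitem{ST} C.~Shalizi and A.~Thomas. Homophily and contagion are generically
confounded in observational social network studies. \emph{Sociol. Methods Res.} 40,
2011.
\bibitem{SS} E.~Sherman and I.~Shpitser. Identification and estimation of causal
effects from dependent data. \emph{NeurIPS}, 2018.
\bibitem{SHM} M.-L.~Spohn, L.~Henckel and M.~H.~Maathuis. A graphical approach to
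treatment effect estimation with observational network data. arXiv:2312.02717, 2023.
\bibitem{Thams} N.~Thams, R.~S{\o}ndergaard, S.~Weichwald and J.~Peters. Identifying
causal effects using instrumental time series: nuisance IV and correcting for the
past. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{TDE} D.~Tramontano, M.~Drton and J.~Etesami. Parameter identification in
linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.
\end{thebibliography}

\appendix

\section{Graphical and Algebraic Preliminaries}\label{app:prelim}

\noindent\textbf{Graphs.} The sets $\an(v)$ and $\de(v)$ of ancestors and descendants
in the DAG include $v$. The causal nodes are
$\cn(W,Y)=(\de(W)\cap\an(Y))\setminus\{W\}$. A geodesic of length $L$ is a sequence
of units $i_0,\dots,i_L$ with $\dist(i_a,i_b)=|a-b|$.

\medskip\noindent\textbf{Matchings.} Consider a bipartite graph with left side $E$,
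and write $\Gamma(S)$ for the set of neighbors of $S$. By K\H{o}nig's theorem, the
matching number is
\begin{equation}\label{eq:konig}
\nu=\min_{S\subseteq E}\big(|E\setminus S|+|\Gamma(S)|\big).
\end{equation}
Augmenting paths keep covered nodes covered. Hence every maximum matching covers a
given set $E'\subseteq E$ if and only if deleting $E'$ lowers $\nu$ by $|E'|$.

\medskip\noindent\textbf{Functions of $A$.} Here and in Lemmas~\ref{lem:many}
and~\ref{lem:zero}, the network may also be countably infinite with finite degrees.
The matrices in $\cO$ are then assumed to have bounded entries. If $f$ is rational
without poles in the closed unit disc, then $f(A)$ is defined by the power series of
$f$ and has absolutely summable rows. If $f$ is a nonzero polynomial of degree $k$,
then
\begin{equation}\label{eq:range}
f(A)_{ij}=0\ \text{ if }\dist(i,j)>k,\qquad f(A)_{ij}\ne0\ \text{ if }\dist(i,j)=k.
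\end{equation}
In the second case the entry has the sign of the leading coefficient.

\medskip\noindent\textbf{Generic coefficients.} Almost every $\beta\in\R^q$ has the
following properties.
\begin{enumerate}
\item[(G1)] The roots of $D$ are simple.
\item[(G2)] For every root $z$ of $P_{ww}$, the left kernel of $P(z)$ is spanned by
a vector with support $\an(w)$.
\item[(G3)] $T_{vu}(1)$ is finite and nonzero for all $u\in\an(v)$.
\end{enumerate}
Property (G1) is clear. Given (G1), the triangular matrix $P(z)$ has exactly one zero
on its diagonal. Back-substitution gives a kernel vector $y$ with $y_w=1$, in which
$y_u$ is a sum over the directed paths from $u$ to $w$. For $u\in\an(w)$ this is a
nonzero polynomial in the off-diagonal coefficients, which proves (G2). The same
argument gives (G3).

For a fixed network, almost every $\beta\in\cB$ also satisfies
\begin{enumerate}
\item[(G4)] $((A-zI)^{-1})_{ij}\ne0$ for all roots $z$ of $D$ and all $i,j$ at finite
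distance.
\end{enumerate}
Indeed, each such entry is a nonzero analytic function on $|z|>1$. So only countably
many $z$ must be avoided, and each is a root of $D$ only on a null set of $\beta$.

\section{Proofs for Section \ref{sec:id}}

\subsection{Proof of Proposition \ref{prop:fiber}}

Call a position $((v,i),(u,j))$ \emph{forbidden} if $\dist(i,j)>s_{vu}$, and
\emph{allowed} otherwise. If $g$ is admissible, then for all $v,u,w,w'$,
\begin{equation}\label{eq:adm}
\deg g_{vw}+s_{ww'}+\deg g_{uw'}\le s_{vw'}+\deg g_{uw'}\le s_{vu}.
\end{equation}
By \eqref{eq:range}, $g(A)\Omega g(A)^T$ is then allowed whenever $\Omega$ is. This
proves the first claim.

For the second claim, fix $\beta\in\cB$ satisfying (G1) and (G4), and a rich space
$\cO$. Let $\cI$ be the finite set of forbidden positions whose two units lie within
distance $pr$ of the geodesic.

\begin{lemma}\label{lem:many}
Let $g=P_{\beta'}T$ with $\beta'\in\R^q$, and let $h=QT$, where $Q$ is a matrix of
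polynomials of degree at most $r$. Suppose that $h$ is not admissible, and that
either $h=g$ or $g$ is admissible. Put
\[
F(\Omega)=h(A)\Omega g(A)^T+g(A)\Omega h(A)^T .
\]
Then the linear map $\Omega\mapsto F(\Omega)_\cI$ has rank at least $2q+1$ on $\cO$.
\end{lemma}

\begin{proof}
By Cramer's rule, the entries of $Dg$ and $Dh$ are polynomials of degree at most
$pr$. The block $F_{vu}$ is a sum of \emph{terms} $f_1(A)\Omega_{ww'}f_2(A)^T$, where
$s_{ww'}\ge0$, both $f_1$ and $f_2$ are nonzero, and $(f_1,f_2)$ is
$(h_{vw},g_{uw'})$ or $(g_{vw},h_{uw'})$. Since $h$ is not admissible, there are
$v,w,u$ with
\begin{equation}\label{eq:viol}
\deg h_{vw}+s_{wu}>s_{vu}.
\end{equation}
Then $s_{vu}<\infty$. As $g_{uu}\ne0$, the pair $(h_{vw},g_{uu})$ gives a term of
$F_{vu}$.

\smallskip\emph{Proof under (R2).} Here $s_{vu}=-\infty$, so the whole block $F_{vu}$
is forbidden. Choose a term of the form $(h_{vw},g_{uw'})$, with $w=w'$ if possible.
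Let $J_k$ be the indicator matrix of $\dist(i,j)=k$. Let $\Omega^{(k)}$ equal $J_k$
in the blocks $(w,w')$ and $(w',w)$, and zero elsewhere.

If $w\ne w'$, our choice implies $g_{uw}=0$. So only the chosen term contributes to
block $(v,u)$ of $h(A)\Omega^{(k)}g(A)^T$. The other summand of $F$ gives the same
contribution if $h=g$. It gives none if $g$ is admissible, because \eqref{eq:adm}
then forces $g_{vw}=g_{vw'}=0$. Thus $D(A)F_{vu}(\Omega^{(k)})D(A)^T$ is a nonzero
multiple of $(Dh_{vw})(A)\,J_k\,(Dg_{uw'})(A)^T$.

Let $k_0\le2pr$ be the sum of the degrees of these two polynomials. By
\eqref{eq:range}, this matrix vanishes beyond distance $k_0+k$. At distance $k_0+k$
it is nonzero, since there is at least one contribution and all have the same sign.
Taking $k=0,\dots,2q$ and pairs of units on the geodesic gives a nonsingular
triangular system of linear combinations of the entries in $\cI$.

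\smallskip\emph{Proof under (R1).} We first rule out cancellation. Let $x,y$ be
vectors with $x_ay_b\ne0$. Then
\begin{equation}\label{eq:star}
x^T\Omega y\ne0\ \text{ for some real symmetric $\Omega$ supported on }\{a,b\}^2.
\end{equation}
For $a=b$ this is clear. For $a\ne b$, the coefficients $x_ay_a$ and $x_ay_b+x_by_a$
cannot both vanish.

Now take polynomials $\alpha,\gamma$ and units $i,j$ such that the functional
$\phi=(\alpha(A)F_{vu}\gamma(A)^T)_{ij}$ involves only positions in $\cI$. Write
\[
\phi(\Omega)=x^T\Omega y+x'^T\Omega y',
\]
where $x,x'$ are the $i$th rows of $(\alpha h_v)(A),(\alpha g_v)(A)$, and $y,y'$ are
the $j$th rows of $(\gamma g_u)(A),(\gamma h_u)(A)$.

\emph{Claim.} If $(a,b)$ is allowed, and $x_ay_b\ne0$ or $x'_ay'_b\ne0$, then $\phi$
is nonzero on some symmetric matrix supported on $\{a,b\}^2$.

If $h=g$, the two summands agree and \eqref{eq:star} applies. If $g$ is admissible,
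then $x'^T\Omega y=0$ for all allowed $\Omega$. By \eqref{eq:star}, $x'_cy_d=0$ for
every allowed position $(c,d)$. So $y_b\ne0$ forces $x'_a=x'_b=0$, and $x'_a\ne0$
forces $y_a=y_b=0$. In either case only one summand remains on $\{a,b\}^2$, and
\eqref{eq:star} proves the claim.

Put $n=pr+s+1$ and number the units of the geodesic $0,\dots,L$. For
$e=1,\dots,2q+1$ let $S_e=\{5ne,\dots,5ne+3n\}$. These segments are at distance at
least $2n$ from each other. We construct functionals $\phi_e$ such that $\phi_e$ is
nonzero on some element of $\cO$ supported on $S_e$, and vanishes on all allowed
matrices supported on another segment. This proves the lemma. The functionals may be
complex, which does not affect the rank.

\emph{Case 1: some block $F_{vu}$ with $s_{vu}<\infty$ has a term with a
non-polynomial factor.} As $F$ is symmetric, we may take this factor to be $f_1$. Let
$z$ be one of its poles, and let $\Omega_{ww'}$ be the middle factor of the term.
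Choose $\alpha=D/(\lambda-z)$, $\gamma=D$, $i=0$ and $j=5ne$. Since
$\dist(i,j)-2pr>s$, only positions in $\cI$ are involved.

By (G1), $\alpha f_1$ is a nonzero multiple of $1/(\lambda-z)$ plus a polynomial of
degree less than $pr$. Also, $\gamma f_2$ is a nonzero polynomial of some degree
$k\le pr$. By (G4) and \eqref{eq:range}, the claim applies to $a=(w,j+k)$ and
$b=(w',j+k)$. The vectors $y,y'$ are supported within distance $pr$ of $j$, so
$\phi_e$ vanishes on the other segments.

\emph{Case 2: there is no such term.} Take $v,w,u$ as in \eqref{eq:viol}, and
$\alpha=\gamma=1$. Both $h_{vw}$ and $g_{uu}$ are polynomials of degree at most $pr$.
Choose $i\le i'\le j'\le j$ in $S_e$ with successive gaps $\deg h_{vw}$,
$\min(s_{wu},s+1)$ and $\deg g_{uu}$. Then $\dist(i,j)>s_{vu}$. By \eqref{eq:range},
the claim applies to $a=(w,i')$ and $b=(u,j')$. All terms of $F_{vu}$ have polynomial
factors of degree at most $pr$, so again $\phi_e$ vanishes on the other segments.

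In both cases the matrix supplied by the claim lies in $\cO$ by (R1).
\end{proof}

\begin{lemma}\label{lem:zero}
For almost every $\Omega\in\cO$, the quadratic map
$\Psi(\beta')=(g(A)\Omega g(A)^T)_\cI$, where $g=P_{\beta'}T$, has zero set
$\cF(\beta)$. At every point of $\cF(\beta)$, the kernel of its derivative is the
linear space $\cF(\beta)-\beta$.
\end{lemma}

\begin{proof}
We have seen that $\Psi$ vanishes on $\cF(\beta)$. The set of pairs $(\beta',\Omega)$
with $\beta'\notin\cF(\beta)$ and $\Psi(\beta')=0$ is semialgebraic. By
Lemma~\ref{lem:many} with $h=g$, its fiber over each $\beta'$ has dimension at most
$\dim\cO-2q-1$. The dimension of a semialgebraic set is at most that of the base plus
the largest dimension of a fiber, and projections do not increase dimension
\cite{BCR}. So the projection of this set to $\cO$ is null.

The derivative of $\Psi$ at $\beta'\in\cF(\beta)$ in direction $\delta$ is
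$F(\Omega)_\cI$ with $h=(P_{\beta'+\delta}-P_{\beta'})T$. This $h$ is admissible
exactly when $\delta\in\cF(\beta)-\beta$. The same count, now with the $2q$
parameters $(\beta',\delta)$, proves the second statement.
\end{proof}

Every compatible $\beta'$ is a zero of $\Psi$. This completes the proof of
Proposition~\ref{prop:fiber}. \qed

\subsection{Proof of Lemma \ref{lem:syl}}

We either split the matrix along a tight set or specialize a coefficient. This
strategy is familiar from \cite{HV} and \cite{Lovett}. For the induction we need a
larger class of matrices.

A \emph{system} has rows $(i,k)$ with $a_i\le k\le b_i$ and columns $(j,l)$ with
$a'_j\le l\le b'_j$. Its entries are the coefficients of $\lambda^{l-k}$ in $f_{ij}$.
Indices with empty intervals are discarded, and we require
\begin{equation}\label{eq:inv}
a_i\le a'_j\quad\text{and}\quad b_i+d_{ij}\le b'_j\qquad\text{whenever }f_{ij}\ne0.
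\end{equation}
The matrix of the lemma is a system with $a_i=0$ and all $b'_j$ large.

Join $(i,k)$ to $(j,l)$ if $f_{ij}\ne0$ and $l\le k+d_{ij}$, and let $\nu$ be the
matching number of this graph. The graph contains all positions of nonzero entries,
so $\text{rank}\le\text{term rank}\le\nu$. We prove $\text{rank}\ge\nu$ by induction
on the number of rows and columns plus $\sum d_{ij}$.

There is nothing to prove if $\nu=0$. If there is a single row $(i,k)$ and it has a
neighbor $(j,l)$, then $(j,k+d_{ij})$ is a column by \eqref{eq:inv}, and its entry is
nonzero. So assume that the set $E$ of rows has at least two elements.

Call $S\subseteq E$ \emph{optimal} if it attains the minimum in \eqref{eq:konig}. Call
it \emph{trivial} if $S=\emptyset$, or if $S=E$ and $\Gamma(S)$ contains all columns.
An optimal set meets each row interval in an initial segment, because adding a lower
row of the same interval creates no new neighbors. Likewise, $\Gamma(S)$ meets each
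column interval in an initial segment.

\smallskip\emph{Case 1: there is a nontrivial optimal set $S$.} The matrix is block
triangular. One diagonal block has rows $S$ and columns $\Gamma(S)$, and the other has
the remaining rows and columns. Both are smaller than the original matrix.

Both blocks are systems. To see this, let $(i,k)$ be the highest row of interval $i$
in $S$, and let $f_{ij}\ne0$. Then $\Gamma(S)$ contains every column $(j,l)$ with
$l\le k+d_{ij}$. This gives the second inequality of \eqref{eq:inv} for the first
block and the first inequality for the second block. The remaining inequalities are
inherited.

A maximum matching uses each node of the cover $(E\setminus S)\cup\Gamma(S)$ on a
different edge. So the blocks have matching numbers $|\Gamma(S)|$ and $|E\setminus S|$.
By induction these are their ranks, and the whole matrix has rank at least their sum
$\nu$.

\smallskip\emph{Case 2: all optimal sets are trivial, and some $d_{ij}>0$.} Set the
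leading coefficient of this $f_{ij}$ to zero. This lowers $d_{ij}$ by one, preserves
\eqref{eq:inv} and cannot increase the rank. By induction it suffices to show that
$\nu$ does not decrease.

Each set $\Gamma(S)$ loses at most one column. So only optimal sets matter, and the
empty set is unaffected. Suppose that $E$ is optimal and that $\Gamma(E)$ loses a
column. That column is $(j,b_i+d_{ij})$, and its only neighbor was $(i,b_i)$. Then
$E\setminus\{(i,b_i)\}$ was optimal as well. It is nontrivial, which is a
contradiction.

\smallskip\emph{Case 3: all optimal sets are trivial, and all $d_{ij}=0$.} A maximum
matching now covers all rows or all columns.

Suppose that it covers all rows. By \eqref{eq:inv}, the lowest row $(i,a_i)$ can be
matched only to a lowest column $(j,a'_j)$ with $a'_j=a_i$. This gives an injection
$i\mapsto j(i)$ with $[a_i,b_i]\subseteq[a'_{j(i)},b'_{j(i)}]$. Setting
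$f_{i,j(i)}=1$ and all other $f_{ij}=0$ gives full row rank.

Suppose instead that it covers all columns. The highest column $(j,b'_j)$ can be
matched only to a highest row $(i,b_i)$ with $b_i=b'_j$. This gives an injection
$j\mapsto i(j)$ with $[a'_j,b'_j]\subseteq[a_{i(j)},b_{i(j)}]$, and the corresponding
substitution gives full column rank. \qed

\subsection{Proof of Theorem \ref{thm:id}}

For $v\in\mathbf V$, let $\cK_v$ be the linear space of polynomial row vectors $\rho$
such that $\deg\rho_u\le r_{vu}$ for all $u$, and $M=\rho T$ satisfies
$\deg M_w\le m_{vw}$ for all $w$. Then $\beta'\in\cF(\beta)$ if and only if row $v$ of
$P_{\beta'}$ lies in $\cK_v$ for every $v$. Both $\rho$ and $M$ are supported on
$\an(v)$.

\begin{lemma}\label{lem:row}
Let $v\in\cn(W,Y)$. For almost every $\beta\in\R^q$, we have $M_W=0$ for all
$\rho\in\cK_v$ if and only if every maximum matching of $B_v$ covers all left nodes
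$(W,k)$.
\end{lemma}

\begin{proof}
\emph{Step 1: contagion in $U=U_v$ is irrelevant.} The set $U$ contains the ancestors
of its elements. So for $w\notin U$, the column $T_{\cdot w}$ does not involve the rows
of $P$ indexed by $U$. Since $m_{vw}=\infty$ on $U$, neither does $\cK_v$. This
settles the step if $W\notin U$.

If $W\in U$, then $MP=\rho$ gives
\[
M_W=\sum_{w\in U\cap\de(W)}\tilde M_wT_{wW},\qquad
\tilde M=\rho_U-M_{U^c}P_{U^cU},
\]
and $\tilde M$ does not involve the rows in $U$. Fix $\rho$ with some $\tilde M_w$ in
this sum nonzero, and take the last such $w$ in the topological order. If $w=W$, then
$M_W\ne0$. Otherwise, only this summand depends on the off-diagonal coefficients of
row $w$, and it is generically a nonzero linear function of them. Again $M_W\ne0$ for
almost all values of the rows in $U$. So, generically, $M_W$ vanishes on $\cK_v$ if
and only if all these $\tilde M_w$ do.

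This argument applies whether or not the variables in $U$ are contagious. We may
therefore set $P_{ww}=1$ for $w\in U$, keeping the degree bounds on $\rho$. The
entries of $P$ now have degrees $r^v_{wu}$.

\smallskip\emph{Step 2: $M$ is polynomial.} Suppose that $M$ has a pole at $z$. Then
$z$ is a root of some $P_{ww}$, so $w\notin U$. As $MP$ is polynomial, the leading
Laurent coefficient of $M$ at $z$ lies in the left kernel of $P(z)$. By (G2), $M_u$
has a pole for every $u\in\an(w)$. This requires $m_{vu}=\infty$ for all these $u$, so
$w\in U$, a contradiction. Thus $M$ is polynomial, and its degree is at most $pr$ by
Cramer's rule.

\smallskip\emph{Step 3: counting.} By Step 2, $\cK_v$ is isomorphic to the kernel of
the map that sends polynomials $M_w$, $w\in\an(v)$, of degree at most
$\min(m_{vw},pr)$ to the coefficients of $\lambda^l$, $l>r_{vu}$, in $(MP)_u$. The
nonzero entries of its matrix are the edges of $B_v$. The normalization $P_{ww}(0)=1$
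only rescales rows, so by Lemma~\ref{lem:syl} the generic rank is the matching number.
The same holds after deleting the rows $(W,k)$.

Finally, $M_W$ vanishes on the kernel exactly when this deletion leaves the dimension
of the kernel unchanged. That happens exactly when the rank drops by the number of
deleted rows.
\end{proof}

\begin{proof}[Proof of part a)]
By Proposition~\ref{prop:fiber}, it suffices to show that $\tau$ is constant on
$\cF(\beta)\cap\cB$. Let $\beta'$ belong to this set, write $P'=P_{\beta'}$ and
$g=P'T$, and define $t'$ from $\beta'$ as in \eqref{eq:tau}. By Lemma~\ref{lem:row},
\[
P'_v(1)\,t=g_{vW}(1)/T_{WW}(1)=0\qquad\text{for all }v\in\cn(W,Y).
\]
The vector $t'$ satisfies the same equations. Both vectors equal one at $W$ and vanish
outside $\de(W)$. A parent of a causal node is $W$, another causal node, or a
nondescendant of $W$. Since $P'_{vv}(1)\ne0$, induction along the topological order
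gives $t'=t$ on $\cn(W,Y)$. Hence $t'_Y=t_Y$.
\end{proof}

\begin{proof}[Proof of part b)]
Let the criterion fail at $v$. By Lemma~\ref{lem:row}, for almost every
$\beta\in\R^q$ there is a $\rho\in\cK_v$ with $M_W\ne0$.

We first show that we can require $M_W(1)\ne0$. For $\theta>0$, the substitution
$\lambda\mapsto\theta\lambda$ induces an invertible linear map
$\beta\mapsto\beta^\theta$ and preserves all degrees. It turns $M_W(1)$ into
$M_W(\theta)$, which is finite and nonzero for all but finitely many $\theta$. By
Fubini's theorem there is a $\theta$ such that $\beta^\theta$ has the required
property for almost every $\beta$. Hence almost every $\beta$ has it.

Fix such a $\beta\in\cB$ that also satisfies (G3). For small real $\kappa$, replace
row $v$ of $P$ by
\[
(P_v+\kappa\rho)/(1+\kappa\rho_v(0)).
\]
The resulting coefficients lie in $\cF(\beta)\cap\cB$. So they are compatible on every
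network and for every error distribution. Differentiate the equations defining $t$ at
$\kappa=0$ and use $T_{Wv}=0$. This gives $\dot t=-(\rho(1)t)\,T_{\cdot v}(1)$, so
\[
\dot t_Y=-T_{Yv}(1)\,M_W(1)/T_{WW}(1)\ne0 .
\]
Thus the compatible values of $\tau$ contain an open interval.
\end{proof}

\subsection{Proof of Proposition \ref{prop:within}}

Order the $N\times N$ blocks topologically. A positive definite $\Omega$ has a unique
factorization $\Lambda\Theta\Lambda^T$, with $\Lambda$ unit block lower triangular and
$\Theta$ block diagonal. If $\Omega$ is allowed, its blocks are diagonal matrices, and
so are those of $\Lambda$ and $\Lambda^{-1}$.

Let $\beta'$ be compatible, and let $\Lambda'$ be the factor of $g(A)\Omega g(A)^T$.
Without contagion, $g$ is a unit lower triangular matrix of polynomials of degree at
most $pr$. Uniqueness gives $g(A)=\Lambda'\Lambda^{-1}$, so each $g_{vw}(A)$ is
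diagonal. By \eqref{eq:range}, $g$ is constant. All margins are zero, so $g$ is
admissible. The proof of Theorem~\ref{thm:id} a) now applies. \qed

\section{Proofs for Section \ref{sec:est}}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Write $d(\beta')$ for the Euclidean distance from $\beta'$ to $\cF(\beta)$.

\smallskip\emph{Step 1: separation on $H$.} The graph $H$ is infinite and connected
and has bounded degree, so it contains a geodesic of length $L$. If $K\ge L+2$, give
its units the classes $1,\dots,L+1$, and give all other units the class $L+2$.
Otherwise give all units the class $1$. The arrays $\omega$ map linearly onto a space
of matrices on $H$ that satisfies (R1) in the first case and (R2) in the second.

So Lemma~\ref{lem:zero} applies on $H$ for almost every $\beta$ and almost every
$\omega$. It implies that for some $c>0$,
\begin{equation}\label{eq:sep}
\|\Psi(\beta')\|\ge c\,d(\beta')\qquad\text{for all }\beta'\in\mathcal C.
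\end{equation}
Otherwise, there would be a convergent sequence along which $\|\Psi\|/d\to0$. Its
limit would lie in $\cF(\beta)$, and a unit vector orthogonal to $\cF(\beta)$ would
lie in the kernel of the derivative there.

\smallskip\emph{Step 2: separation on $I^N$.} Let $\psi_N$ be the conditional
expectation of $\hat\psi$ given the classes. Fix a position $((v,i),(u,j))\in\cI$ in
$H$, and a pair of units of $I^N$ with the same type as $(i,j)$. The conditional
covariance of their residuals for $v$ and $u$ is a quadratic polynomial in $\beta'$.

The power series coefficients of $T$ decay geometrically, the rows of $A^k$ are
probability vectors, and the entries of $\Omega$ are bounded. If $T$ is truncated at a
fixed order, the polynomial is determined by the type once $R$ is large. Hence its
coefficients differ from those of the corresponding entry of $\Psi$ by at most
$\varepsilon_R$, where $\varepsilon_R\to0$ uniformly in $N$ and in the pair. Both
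polynomials vanish on $\cF(\beta)$. On $\mathcal C$ their difference is therefore at
most $C\varepsilon_Rd(\beta')$, with $C$ independent of $R$.

Choose $R_0$ such that $C\varepsilon_R|\cI|^{1/2}\le c/2$ for $R\ge R_0$, and fix such
an $R$. By Assumption~\ref{ass:est} i) and the degree bound, each of the finitely many
balls involved has a number of disjoint copies in $I^N$ that is linear in $N$. By the
law of large numbers, a positive fraction of them carry the required classes. With
\eqref{eq:sep}, this gives a $c'>0$ such that, with probability tending to one,
\begin{equation}\label{eq:sepN}
\|\psi_N(\beta')\|\ge c'd(\beta')\qquad\text{for all }\beta'\in\mathcal C.
\end{equation}

\smallskip\emph{Step 3: sampling error.} There are boundedly many types. The matrix $A$
is similar to a symmetric contraction through a diagonal matrix with condition number
at most $\sqrt\Delta$. So $T(A)$ and the powers of $A$ have bounded operator norm. The
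indicator matrix of the pairs of one type has bounded row and column sums. Each
coefficient of the polynomial $\hat\psi$ is therefore of the form
$\epsilon^TQ\epsilon/N$, with $Q$ symmetric and of bounded operator norm.

Given the classes,
\[
\operatorname{Var}(\epsilon^TQ\epsilon)=2\operatorname{tr}(Q\Omega Q\Omega)
+\sum_{a,b,a',b'}Q_{ab}Q_{a'b'}
\operatorname{cum}(\epsilon_a,\epsilon_b,\epsilon_{a'},\epsilon_{b'})=O(N).
\]
Here we used that $\Omega$ has bounded operator norm and that the cumulants are
bounded. By local dependence and the degree bound, only $O(N)$ of the cumulants are
nonzero. Hence $\sup_{\mathcal C}\|\hat\psi-\psi_N\|=O_P(N^{-1/2})$.

\smallskip\emph{Step 4: conclusion.} Since $\psi_N(\beta)=0$ and $\hat\beta$ minimizes
$\|\hat\psi\|$,
\[
\|\psi_N(\hat\beta)\|\le2\sup_{\mathcal C}\|\hat\psi-\psi_N\|=O_P(N^{-1/2}).
\]
By \eqref{eq:sepN}, $d(\hat\beta)=O_P(N^{-1/2})$. The function $\tau$ is Lipschitz on a
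compact neighborhood of $\mathcal C$ in $\cB$. By the proof of Theorem~\ref{thm:id} a),
it is constant on $\cF(\beta)\cap\cB$. Comparing $\hat\beta$ with its nearest point in
$\cF(\beta)$ gives $\hat\tau-\tau=O_P(N^{-1/2})$.
\end{proof}

\end{document}
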